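# Minimax Regret and the Critical Dimension of Blind Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $d$ products over $T$ periods under an unknown demand curve. Revenue is concave in the demand rates, and the optimal rates are interior. Known $\sqrt T$ regret bounds for this problem also require a uniformly well-conditioned demand curve. We determine the minimax regret without that requirement. If demand has $k$ bounded derivatives and revenue has smoothness order $\beta\in[1,2]$, then for every fixed $d\ge2$ the minimax regret is, up to logarithmic factors,
$$\max\Big\{\sqrt T,\ T^{\,1-\frac{\beta k}{2k+d-2}}\Big\}.$$
For twice differentiable revenue, $\sqrt T$ regret is therefore attainable exactly when $d\le 2k+2$. The lower bound holds even if revenue is strongly concave and known to the seller. The obstacle is that finding the price for a given demand is a Brouwer fixed-point problem in dimension $d-1$. Our policy builds a biased batch comparison oracle from noisy computations of topological degree. We also show that the law of demand restores $\sqrt T$ regret in every dimension.

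## 1 Introduction

In blind network revenue management (NRM), a seller posts a price vector $p$ in each period and observes a random demand vector with unknown mean $D(p)$. Sales draw on resources that cannot be replenished. The standard regularity condition, due to Gallego and van Ryzin (1997), is that $D$ is invertible and that the revenue $r(\lambda)=\langle\lambda,D^{-1}(\lambda)\rangle$ is concave in the demand rates $\lambda$.

Chang, Chen, Wang and Zeng (2025) treat this problem as concave maximization with a *batch pairwise comparison oracle*. The oracle spends $n$ periods on two demand vectors and returns their revenue difference, with a possibly biased error of order $n^{-1/2}$. For smooth, strongly concave $r$ with an interior maximizer, they obtain regret of order $\sqrt T$.

This formulation places the search for prices inside the oracle. The oracle they use comes from Miao and Wang (2021), and relies on a Jacobian of $D$ whose singular values are bounded away from zero. Regularity does not imply this condition, which fails whenever demand barely responds to some combination of price changes. Two questions follow.

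1. Is concavity of $r$ what removes the curse of dimensionality, or is it the conditioning of $D$?
2. How accurate an oracle, and how small a regret, can be obtained from regularity and smoothness alone?

### 1.1 Our contributions

Throughout, let
$$\rho^*=\min\Big\{\frac12,\ \frac{\beta k}{2k+d-2}\Big\}.$$

- **An upper bound.** We give a policy with regret $\tilde O(T^{1-\rho^*})$ (Theorem 2). It needs neither strong concavity nor a modulus of continuity for $D^{-1}$.
- **A matching lower bound.** Every policy has regret $\tilde\Omega(T^{1-\rho^*})$ (Theorem 4). The hard demand curves are smooth diffeomorphisms that share one revenue function. For $\beta=2$ this function is $\sum_i\lambda_i(1-\lambda_i)$, the revenue of linear demand.
- **The law of demand.** If $D$ is monotone, regret $\tilde O(\sqrt T)$ is attainable in every dimension, with Lipschitz demand and merely concave revenue (Theorem 3).

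For example, with Lipschitz demand and smooth revenue, the minimax regret is $\sqrt T$ for up to four products and $T^{1-2/d}$ beyond. With twice differentiable demand, the Jacobian condition is unnecessary for up to six products. From seven products on, dropping it makes $\sqrt T$ regret impossible.

All results concern the dependence on $T$ for fixed $d$. Our constants grow at least exponentially with $d$.

### 1.2 Related works

Table 1 lists the closest results. To our knowledge, no lower bound above $\sqrt T$ was known for concave revenue with an interior optimum.

**Table 1.** Nonparametric blind NRM. BZ12: Besbes and Zeevi (2012). CJD19: Chen, Jasin and Duenyas (2019). MW: Miao and Wang (2021, 2024). CCWZ25: Chang et al. (2025).

| | demand | revenue | regret |
|---|---|---|---|
| BZ12 | Lipschitz | concave | $\tilde O(T^{(d+2)/(d+3)})$ |
| CCWZ25, Theorem 1, with ample inventory | $k$-smooth | arbitrary | $\tilde O(T^{(k+d)/(2k+d)})$ |
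| CJD19 | infinitely smooth | strongly concave | $O(T^{1/2+\epsilon})$ |
| MW; CCWZ25, Corollary 2 | smooth, well-conditioned | smooth, strongly concave | $\tilde O(\sqrt T)$ |
| **This paper** | $k$-smooth | concave, order $\beta$ | $\tilde\Theta(T^{1-\rho^*})$ |
| **This paper** | Lipschitz, monotone | concave | $\tilde\Theta(\sqrt T)$ |

*Fixed-point computation.* Locating a zero by bisection and boundary degree is classical. Hirsch, Papadimitriou and Vavasis (1989) proved lower bounds by hiding a zero at the end of a long tube. Chen and Deng (2008) settled the deterministic query complexity, and Chen and Teng (2007) the randomized one. We borrow the tubes, and the coordinate-by-coordinate routing of Chen and Teng.

Those hard instances cannot be used here. They are not injective, and their tubes may form cycles. We need diffeomorphisms with a prescribed revenue function, and a bound that accounts for noise. Our pairing of instances follows Aaronson (2006). Sun and Yao (2009) use random self-avoiding planar paths for local search.

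*Bandit optimization and pricing.* Agarwal et al. (2013) obtained $\sqrt T$ regret for convex bandits from confidence intervals. Theorem 1 is a short version of that principle for comparisons with a general error exponent. We also use the barycentric spanners of Awerbuch and Kleinberg (2008). Offsetting accumulated demand errors by small price changes appears in Jasin (2014) and Miao and Wang (2024). The $\sqrt T$ part of Theorem 4 is the argument of Broder and Rusmevichientong (2012).

## 2 Problem formulation and assumptions

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $d,k,\beta,\rho,M,\kappa,A,\gamma$. The horizon $T$ is sufficiently large.

### 2.1 The pairwise comparison oracle

**Definition 1.** Let $f:\mathcal Z\to[0,1]$, $\Gamma\ge1$ and $\rho\in(0,1/2]$. An oracle is *$(\Gamma,\rho)$-consistent* if each call $\mathcal O(n,x,x')$ uses $n$ rounds and returns a number within $\Gamma n^{-\rho}$ of $f(x')-f(x)$. The regret of the call is $n(2f^*-f(x)-f(x'))$, where $f^*=\max f$.

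The errors may be adversarial. With high probability, the oracle of Chang et al. satisfies this definition with $\rho=1/2$.

### 2.2 Function classes and assumptions

Let $d\ge2$, $\mathcal P=[0,1]^d$, $D:\mathcal P\to[0,1]^d$ and $\Lambda=D(\mathcal P)$. Let $\Lambda_a$ be the set of centers of balls of radius $a$ contained in $\Lambda$. The resource matrix $A$ is nonnegative, and the initial inventory is $\gamma T$ with $\gamma>0$. The fluid value is
$$r^*=\max\{r(\lambda):\lambda\in\Lambda,\ A\lambda\le\gamma\}.$$

**Assumption 1 (Smooth demand).** For an integer $k\ge1$, $D$ is $C^k$ and its partial derivatives of order at most $k$ are bounded by $M$.

**Assumption 2 (Regularity).** $D$ is injective, $\Lambda$ is convex, and $r$ is concave on $\Lambda$.

**Assumption 3 (Interior maximizer).** Some fluid optimizer $\lambda^*$ lies in $\Lambda_\kappa$.

**Assumption 4 (Revenue of order $\beta$).** At each $\lambda\in\Lambda_{\kappa/2}$, $r$ has a supergradient $g$ such that
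$$r(\mu)\ge r(\lambda)+\langle g,\mu-\lambda\rangle-M|\mu-\lambda|^\beta\qquad\text{for all }\mu\in\Lambda.$$

Assumption 3 is the interiority condition of Chang et al. It allows resource constraints to bind.

Since $r$ is concave with values in $[0,d]$, every $\lambda\in\Lambda_a$ and every supergradient $g$ at $\lambda$ satisfy
$$|g|\le d/a,\qquad |r(\mu)-r(\lambda)|\le (d/a)\,|\mu-\lambda|\quad\text{for all }\mu\in\Lambda.\tag{1}$$
Thus Assumption 4 is automatic for $\beta=1$ once $M\ge4d/\kappa$. For $\beta=2$ it follows from a bounded Hessian.

### 2.3 Admissible policies and regret

In period $t$ the seller uses past observations to choose $p_t\in\mathcal P$, or stops selling. The demand $\xi_t\in[0,1]^d$ has conditional mean $D(p_t)$ and consumes $A\xi_t$. Sales end at the first demand that cannot be served. The seller knows the fixed parameters. The regret is
$$Tr^*-\mathbb E\sum_{t\text{ served}}\langle p_t,\xi_t\rangle .$$

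For upper bounds, we analyze the policy with unlimited inventory and then check that it uses at most $\gamma T$. Let $\mathcal E$ be the event that, for every interval $I$ of periods,
$$\Big|\sum_{t\in I}\langle a_t,\xi_t-D(p_t)\rangle\Big|\le C\sqrt{|I|\ln T}.$$
Here $(a_t)$ ranges over $d+2$ predictable sequences: the coordinate vectors, the prices, and the steering directions of Algorithm 3 (zero when undefined). Azuma's inequality gives $\Pr(\mathcal E)\ge1-1/T$.

## 3 Algorithm for concave functions

We first treat the oracle model without smoothness or strong concavity. Let $\mathcal Z$ be a known compact convex set. By passing to its affine hull, we may assume it is full-dimensional.

**Algorithm 1 (Comparisons on an adaptive grid).** Start from any $x_0\in\mathcal Z$ and $\Delta=1$. While $\Delta>\Gamma T^{-\rho}$, run the following phase.

1. Choose $z_1,\dots,z_d\in\mathcal Z$ maximizing $|\det(z_1-x_0,\dots,z_d-x_0)|$. Set $v_i=\Delta(z_i-x_0)$.
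2. Test every $x=x_0+\sum_ia_iv_i\in\mathcal Z$ with $a\in[-3,3]^d\cap(16d)^{-1}\mathbb Z^d$. The test calls $\mathcal O(\lceil(\Gamma/e)^{1/\rho}\rceil,x_0,x)$ for $e=1,\frac12,\dots,\Delta/8$. It rejects $x$ as soon as an answer is below $-\Delta-e$, and otherwise accepts $x$.
3. If an accepted point has $|a_i|\ge2$ for some $i$, replace that $v_i$ by $x-x_0$ and return to Step 2.
4. Otherwise move $x_0$ to the accepted point with the largest final answer, and halve $\Delta$.

Spend the remaining rounds on $(x_0,x_0)$. If a call would pass the horizon, shorten it in advance and stop afterwards.

**Theorem 1.** *Let $f:\mathcal Z\to[0,1]$ be continuous and concave. With a $(\Gamma,\rho)$-consistent oracle, Algorithm 1 makes $O(\ln^3T)$ calls and has regret at most $C\,\Gamma\, T^{1-\rho}\ln T$.*

All proofs are in the supplementary material.

## 4 Application to network revenue management

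We construct an oracle for $r$ in two steps. We first find prices whose demands are close to given targets. We then mix these prices so that first-order errors cancel.

### 4.1 Inverting the demand curve

**Definition 2.** Let $q\ge2$ and $G\ge1$. A *$(q,G)$-inversion routine* takes $\lambda\in\Lambda_{\kappa/4}$ and $\varepsilon\in[1/T,1]$, and on $\mathcal E$ returns a price $p$ with $|D(p)-\lambda|\le\varepsilon$. Its periods can be grouped into dyadic levels $e\in[c\varepsilon,1]$. Level $e$ contains at most $CGe^{-q}$ periods, and each of them has $|D(p_t)-\lambda|\le Ce$.

Our routine saves two dimensions over learning all of $D$.

- Whether a region contains $D^{-1}(\lambda)$ can be read from the values of $D$ on its boundary.
- If $D(p)\approx\lambda$, then $\langle\lambda,p\rangle\approx r(\lambda)$. Prices that need accurate estimates therefore lie in a thin slab perpendicular to $\lambda$.

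We use regions whose sides are parallel to $\lambda$. Their sides meet the slab in an essentially $(d-2)$-dimensional set.

Use orthonormal coordinates whose last axis is parallel to $\lambda$. For a box $U\subset\lambda^\perp$, define the column $\mathcal C(U)=\mathcal P\cap(U+\mathbb R\lambda)$. Let $e_*$ be the power of two in $(\varepsilon/8,\varepsilon/4]$.

**Algorithm 2 (Inversion by degree).** The subroutine SCAN$(\mathcal C)$ works as follows.

1. Triangulate $\partial\mathcal C$ finely enough that $D$ varies by at most $e_*/2$ on each simplex. Declare all vertices active.
2. For $e=1,\frac12,\dots,e_*$, do the following.
   - Partition space into cubes of side $ce^{1/k}$. Map each active vertex to its vector of monomials of degree below $k$.
   - In each cube, choose active vertices whose vectors form a maximum-volume basis of the span of all the active vectors there. Post each chosen price for $\lceil Ce^{-2}\ln T\rceil$ consecutive periods.
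   - Extend the sample means linearly to an estimate $\hat D(v)$ at every active vertex $v$. Deactivate $v$ if $|\hat D(v)-\lambda|>3e$.
3. If a vertex is still active, return it and end the whole algorithm. Otherwise interpolate each vertex's last estimate linearly over the triangulation, and report the degree of $\hat D-\lambda$ on $\partial\mathcal C$.

The main routine starts from a box $U$ containing the projection of $\mathcal P$. It repeatedly halves the longest side of $U$, scans both columns, and keeps the half with nonzero degree. Columns with empty interior are skipped.

**Lemma 1.** *Under Assumptions 1 and 2, Algorithm 2 is a $\big(2+\frac{d-2}k,\ \ln^2T\big)$-inversion routine.*

The *law of demand* is the condition $\langle D(p)-D(p'),p-p'\rangle\le0$ for all $p,p'$. It allows a much faster routine.

**Lemma 2.** *Under Assumptions 1 and 2 and the law of demand, there is a $(2,\ \ln^{d+1}T)$-inversion routine.*

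### 4.2 Pairwise comparison oracle

A price whose demand misses the target by $\delta$ misjudges both revenue and consumption by order $\delta$. Mixing such prices reduces the revenue error to order $\delta^\beta$. It reduces the consumption error to sampling noise.

**Algorithm 3 (TRACK$(\lambda,n)$).** Set $\delta=C_1(G\ln T/n)^{1/q}$ for a large constant $C_1$. If $\delta>\kappa/4$, post any price for $n$ periods. Otherwise do the following.

1. Invert the $2d$ targets $\lambda\pm\delta\mathbf e_i$ to accuracy $\delta/(4\sqrt d)$, obtaining prices $p_i^\pm$.
2. Let $S_t$ be the sum of $\xi_s-\lambda$ over the first $t$ periods of this call, including those of Step 1. Until $n$ periods have passed, choose $i$ maximizing $|S_{t,i}|$. Post $p_i^-$ if $S_{t,i}>0$, and $p_i^+$ otherwise. The *steering direction* is $S_t/|S_t|$.

Return the average realized revenue $y$ over all $n$ periods.

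**Lemma 3.** *Suppose Assumptions 1–4 hold and a $(q,G)$-inversion routine is used. Put $\rho=\min\{1/2,\beta/q\}$. On $\mathcal E$, for $\lambda\in\Lambda_{\kappa/2}$,*
$$|y-r(\lambda)|\le CG\,n^{-\rho}\ln T,\qquad |S_n|\le C\sqrt{nG\ln T}.$$

Two calls of TRACK thus give a $(CG\ln T,\rho)$-consistent oracle for $r/d$, at two periods per round.

### 4.3 Regret analysis

The policy first posts each point of a fixed fine grid $O(\ln T)$ times. On $\mathcal E$, the convex hull $\hat\Lambda$ of the sample means is within Hausdorff distance $\kappa/4$ of $\Lambda$.

The policy then runs Algorithm 1, with the oracle above, on
$$\mathcal Z=\{\lambda\in\hat\Lambda_{3\kappa/4}:A\lambda\le\gamma\}.$$
It uses $\lfloor(T-T_0)/2\rfloor$ rounds, where $T_0=C\sqrt{GT}\ln^2T$, and then stops selling.

**Theorem 2.** *Under Assumptions 1–4, the policy with Algorithm 2 has regret at most $C\,T^{1-\rho^*}\ln^5T$.*

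**Theorem 3.** *Under Assumptions 1–3 with $k=1$ and the law of demand, the policy with the routine of Lemma 2 has regret at most $C\sqrt T\ln^{d+4}T$.*

## 5 Lower bound

**Theorem 4.** *Fix $d\ge2$, $k\ge1$ and $\beta\in[1,2]$. There is a constant $M_0$ such that the following holds for $M\ge M_0$, $\kappa\le1/4$ and $\gamma\ge A\mathbf 1$. For every policy, some instance satisfying Assumptions 1–4, with independent Bernoulli demands, has regret at least*
$$c\,\max\Big\{\sqrt T,\ \ T^{\,1-\frac{\beta k}{2k+d-2}}(\ln T)^{-\beta k}\Big\}.$$
*The revenue function can be taken strongly concave. For $d\ge3$, the second bound holds even if the policy knows $r$, $\Lambda$ and $\lambda^*$.*

Inventory never binds in these instances, so $Tr^*$ is exactly the revenue of an informed seller. The proof hides the optimal price at the end of a long path. For the rest of this section, $m=d-1\ge2$.

### 5.1 Paths whose ends are hard to find

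Tile $\mathbb R^m$ by cubes of side $h$, one of which is $Q_0=[0,h]\times[-h/2,h/2]^{m-1}$. A *path* $\omega$ is a sequence $Q_0,Q_1,\dots,Q_L$ of distinct cubes in which consecutive cubes share a face. We require that $Q_1=Q_0+h\mathbf e_1$ and that all the cubes lie in the half-ball
$$\mathcal H=\{u:u_1\ge0,\ |u|\le1/4\}.$$

The path enters $Q_0$ through the face $\{u_1=0\}$. The *tile* of a cube records whether the path visits it, its entry and exit faces, and whether it is the last cube. Points on shared faces are assigned to one cube by a fixed rule.

**Lemma 4.** *Let $n$ be large and $h=c/(n\ln n)$. There are an exchangeable pair $(X,Y)$, paths $\omega_X,\omega_Y$, and a rule assigning a set of cubes $\mathcal B(X,Y)$ to each ordered pair, with the following properties.*

1. *With probability at least $0.9$, the two paths have different last cubes, and their tiles agree outside $\mathcal B(X,Y)\cup\mathcal B(Y,X)$.*
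2. *For every cube $Q$, $\ \Pr[Q\in\mathcal B(X,Y)\mid X]\le\theta:=Cn^{-(m-1)}\ln^2n$.*

### 5.2 From paths to demand curves

Put $\delta=h^k$. The next lemma drags the preimage of a point along the path. The diffeomorphism that does the dragging is extremely distorted. We follow it with a map that nearly collapses $\mathcal H$. In the limit, the composition has bounded derivatives and reveals only the local tile.

**Lemma 5.** *For small $h$ there is a point $w^*$ with $|w^*|\le C\delta$ such that each path $\omega$ has a family of maps $W_\omega^\eta(\sigma,u)\in\mathbb R^m$, smooth in $(\eta,\sigma,u)\in[0,1]\times\mathbb R\times\mathbb R^m$, with the following properties.*

1. *For $\eta>0$, $W^\eta_\omega(\sigma,\cdot)$ is a diffeomorphism. For all $\eta$, $W^\eta_\omega(\sigma,u)=u$ if $|\sigma|\ge1$ or $|u|\ge1/2$.*
2. *The derivatives of $W^0_\omega$ in $(\sigma,u)$ of order $j\in\{1,\dots,k\}$ are bounded by $C$. For $|\sigma|\le1/4$ they are bounded by $C(\delta+|W^0_\omega|)^{1-j/k}$.*
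3. *For any two paths, $|W^0_\omega-W^0_{\omega'}|\le C\delta$. The maps agree unless $u$ lies in a cube where the tiles differ.*
4. *If $|\sigma|\le1/4$ and $u$ is not interior to the last cube, then $|W^0_\omega(\sigma,u)-w^*|\ge c\delta$.*

The remaining price coordinate is used to give all instances the same revenue function.

**Lemma 6.** *There are a strongly concave function $r$ on $[0,1]^d$, maximized at $\frac12\mathbf 1$, and an affine map $u:\mathcal P\to\mathbb R^m$, such that each path $\omega$ has a curve $D_\omega$ with the following properties.*

1. *$D_\omega$ is a uniform limit of smooth diffeomorphisms of $[0,1]^d$ that have revenue function $r$ and satisfy Assumptions 1–4, for the parameters in Theorem 4.*
2. *The Kullback–Leibler divergence between Bernoulli demands with means $D_\omega(p)$ and $D_{\omega'}(p)$ is at most $C\delta^2$. It is zero unless $u(p)$ lies in a cube where the tiles differ.*
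3. *Unless $u(p)$ is interior to the last cube, $r^*-\langle p,D_\omega(p)\rangle\ge c\delta^\beta$.*

Informally, reading one tile takes about $\delta^{-2}$ periods, and about $h^{-(d-2)}$ tiles must be read. Setting $T\approx\delta^{-2-(d-2)/k}$ gives the regret $T\delta^\beta$ in Theorem 4.

## 6 Conclusion and future directions

Concavity in the demand rates does not by itself remove the curse of dimensionality from blind NRM. With an interior optimum, it lowers the effective dimension from $d$ to $d-2$, and smoothness of the revenue raises the remaining error to the power $\beta$. Regret of order $\sqrt T$ is attainable, up to logarithms, exactly when $d\le2+2k(\beta-1)$.

**Adaptation.** Our policy knows $k$, $\beta$ and $M$. It would be useful to determine the cost of not knowing them.

**Intermediate conditioning.** Our hard instances have no useful modulus of continuity for $D^{-1}$. A Hölder modulus would limit how often a path can fold back on itself. We do not know the minimax exponent in that case.

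## References

Aaronson S (2006) Lower bounds for local search by quantum arguments. *SIAM J. Comput.* 35(4).

Agarwal A, Foster DP, Hsu D, Kakade SM, Rakhlin A (2013) Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23(1).

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74(1).

Besbes O, Zeevi A (2012) Blind network revenue management. *Oper. Res.* 60(6).

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60(4).

Chang X, Chen X, Wang Y, Zeng Z (2025) Continuum-armed bandit optimization with batch pairwise comparison oracles. arXiv:2505.22361.

Chen Q, Jasin S, Duenyas I (2019) Nonparametric self-adjusting control for joint learning and optimization of multiproduct pricing with finite resource capacity. *Math. Oper. Res.* 44(2).

Chen X, Deng X (2008) Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM* 55(3).

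Chen X, Teng SH (2007) Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088.

Gallego G, van Ryzin G (1997) A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* 45(1).

Hirsch MD, Papadimitriou CH, Vavasis SA (1989) Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5(4).

Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62(5).

Lloyd NG (1978) *Degree Theory*. Cambridge University Press.

Miao S, Wang Y (2021) Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Preprint; later in *Math. Oper. Res.*, doi:10.1287/moor.2022.0086.

Miao S, Wang Y (2024) Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

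Sun X, Yao AC (2009) On the quantum query complexity of local search in two and three dimensions. *Algorithmica* 55(3).

---

# Supplementary material: proofs

## EC.1 Proof of Theorem 1

We show by induction that $f(x_0)\ge f^*-\Delta$ at the start of each phase. This holds for $\Delta=1$.

The answer at level $e$ has error at most $e$. Hence every tested point with $f(x)\ge f(x_0)-\Delta$ is accepted. A point that passes level $e$ has $f(x)\ge f(x_0)-\Delta-2e$.

By concavity, the initial vertices satisfy $f(x_0+v_i)\ge f(x_0)-\Delta$. Later vertices are accepted points. So throughout the phase, $f\ge f^*-3\Delta$ on the simplex $\mathcal S=\mathrm{conv}(x_0,x_0+v_1,\dots,x_0+v_d)$.

Each replacement at least doubles $|\det(v_1,\dots,v_d)|$. This determinant starts at $\Delta^d$ times its largest possible value, so there are at most $d\log_2(1/\Delta)$ replacements.

Consider the last pass through Step 2. Write $a(z)$ for the coordinates of $z-x_0$ in the basis $(v_i)$. Let $x^*$ maximize $f$, and take any $z\in[x_0,x^*]$ with $\|a(z)\|_\infty\le3$. Round each coordinate of $\frac{15}{16}a(z)$ up to a multiple of $1/(16d)$. This gives a tested point $x\in\frac{15}{16}z+\frac1{16}\mathcal S$. Concavity yields
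$$f(x)\ge f(z)-\Delta/4\ge f(x_0)-\Delta/4,$$
so $x$ is accepted.

If $\|a(z)\|_\infty=3$, then $\|a(x)\|_\infty>2$, and the pass would not have been the last. Therefore $\|a(x^*)\|_\infty<3$, and we may take $z=x^*$. Some accepted point is then within $\Delta/4$ of optimal. Final answers are accurate to $\Delta/8$, so the new $x_0$ is within $\Delta/2$ of optimal. This completes the induction.

In a call at level $e$, the gaps of $x_0$ and $x$ are at most $8e$ and $20e$. One test therefore has regret at most
$$\sum_{e\ge\Delta/8}Ce\,(\Gamma/e)^{1/\rho}\le C\,\Gamma^{1/\rho}\Delta^{1-1/\rho}.$$
A phase has $O(\ln T)$ tests. Summing over dyadic $\Delta>\Gamma T^{-\rho}$ gives $C\,\Gamma T^{1-\rho}\ln T$. The final call adds at most $2\Gamma T^{1-\rho}$.

There are $O(\ln T)$ phases and $O(\ln T)$ calls per test, hence $O(\ln^3T)$ calls. $\square$

## EC.2 Proofs of results in Section 4

Fix $\lambda\in\Lambda_{\kappa/4}$ and put $p_\lambda=D^{-1}(\lambda)$. The map $D^{-1}$ is continuous and injective. By invariance of domain, it sends the open ball of radius $\kappa/4$ about $\lambda$ into the interior of $\mathcal P$. Also $\Lambda\subset\mathbb R_+^d$. Hence
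$$|D(p)-\lambda|\ge\kappa/4\ \text{ for }p\in\partial\mathcal P,\qquad|\lambda|\ge\kappa/4.\tag{2}$$

### EC.2.1 Proof of Lemma 1

We use two standard facts (Lloyd 1978). Let $\mathcal C$ be a convex body and let $F:\mathcal C\to\mathbb R^d$ be continuous, with no zero on $\partial\mathcal C$.

- The degree of $F$ at $0$ depends only on the homotopy class of $F:\partial\mathcal C\to\mathbb R^d\setminus\{0\}$.
- The degree is $0$ if $F$ has no zero. It is $\pm1$ if $F$ is injective and has a zero.

*Estimation.* Let $\nu$ be the number of monomials. By Cramer's rule, each active monomial vector is a combination of the chosen basis with coefficients in $[-1,1]$. This combination reproduces polynomials of degree below $k$.

On each cube, $D$ is within $Cc^ke$ of its Taylor polynomial. The error of $\hat D$ is thus at most $(\nu+1)Cc^ke$ plus $\nu$ times the largest sampling error. For suitable constants in the algorithm, it is at most $e$ on $\mathcal E$.

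Consequently, a vertex that survives level $e$ has $|D(v)-\lambda|\le4e$. A vertex deactivated at level $e$ has $|D(v)-\lambda|>2e$. In particular, any returned price is accurate to $\varepsilon$, and prices posted at level $e$ satisfy $|D(p)-\lambda|\le Ce$.

*Correctness of the degree.* Suppose all vertices are deactivated. Let $p$ lie in a simplex with vertex $v$. Then $|D(p)-\lambda|>3e_*/2$, and
$$|\hat D(v)-D(p)|<\tfrac12|D(v)-\lambda|+\tfrac12e_*\le\tfrac12|D(p)-\lambda|+\tfrac34e_*<|D(p)-\lambda|.$$
Averaging over the vertices gives $|\hat D(p)-D(p)|<|D(p)-\lambda|$. So the straight homotopy from $D-\lambda$ to $\hat D-\lambda$ avoids zero on $\partial\mathcal C$. The reported degree is therefore nonzero exactly when $p_\lambda\in\mathcal C$.

*Termination.* The retained column always contains $p_\lambda$. After $O(\ln T)$ halvings, $\operatorname{diam}U\le ce_*$. The boundary of the column containing $p_\lambda$ then passes within $ce_*$ of $p_\lambda$. One of its vertices has $|D(v)-\lambda|\le2e_*$ and is never deactivated, so the algorithm returns a price.

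*Cost.* If $e\ge\min\{1,\kappa/32\}$, level $e$ involves $O(1)$ cubes. Otherwise the active vertices satisfy $|D(v)-\lambda|\le8e<\kappa/4$. By (2), they lie on the $2(d-1)$ hyperplanes bounding $U+\mathbb R\lambda$. By (1),
$$|\langle\lambda,v\rangle-r(\lambda)|\le|\langle\lambda-D(v),v\rangle|+|r(D(v))-r(\lambda)|\le Ce.$$
Since $|\lambda|\ge\kappa/4$, their last coordinate lies in an interval of length $Ce\le Ce^{1/k}$. Each of the hyperplanes fixes one other coordinate. So at most $Ce^{-(d-2)/k}$ cubes contain active vertices.

Each such cube costs $Ce^{-2}\ln T$ periods, and there are $O(\ln T)$ scans. $\square$

### EC.2.2 Proof of Lemma 2

Let $F=D-\lambda$. By (2) and Lipschitz continuity, $p_\lambda$ is at distance at least some constant $c_0>0$ from $\partial\mathcal P$. Put $\theta_d=c_0/2$ and $\theta_{j-1}=\theta_j/400$.

To *evaluate* a price $p$, estimate $F(p)$ to accuracy $e=1,\frac12,\dots$, using $Ce^{-2}\ln T$ periods at level $e$. Stop when the estimate has norm above $3e/\theta_0$. If a level with $4e/\theta_0\le\varepsilon$ is completed without stopping, then $|F(p)|\le\varepsilon$. In that case the whole routine ends and returns $p$.

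Otherwise we learn $F(p)/|F(p)|$ to accuracy $\theta_0$, and $|F(p)|\ge\varepsilon/4$. Level $e$ is reached only if $|F(p)|\le Ce$. It remains to force the routine to end within $O(\ln^dT)$ evaluations.

For an axis-parallel cube $Q\subset\mathcal P$ of dimension $j$ and side $R_Q$, put
$$\mathrm{gap}_Q(p)=\max_{z\in Q}\langle F(p),z-p\rangle.$$

**Claim.** *With $O(\ln^jT)$ evaluations, we either end the routine or find an evaluated $p\in Q$ with $\mathrm{gap}_Q(p)\le\theta_jR_Q|F(p)|$.*

The case $j=0$ is trivial. Let $j\ge1$. Brouwer's theorem, applied to $p\mapsto\mathrm{proj}_Q(p+F(p))$, gives $p^\circ\in Q$ with $\mathrm{gap}_Q(p^\circ)=0$. By the law of demand,
$$\langle F(p),p^\circ-p\rangle\ge0\qquad\text{for all }p\in Q.\tag{3}$$

We maintain a subcube $K\subset Q$ of side $R$ that contains $Q\cap(p^\circ+[-R/10,R/10]^j)$. Initially $K=Q$. For $z\in Q$, the point $p^\circ+\frac{R}{10R_Q}(z-p^\circ)$ lies in $K$. Together with (3), this gives
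$$\mathrm{gap}_Q(p)\le11(R_Q/R)\,\mathrm{gap}_K(p)\qquad\text{for }p\in K.\tag{4}$$

For each free coordinate $i$, apply the claim for $j-1$ to the central slice of $K$ perpendicular to $\mathbf e_i$. Let $p$ be the resulting price. There are two cases.

- Suppose the estimated $i$-th component of $F(p)/|F(p)|$ is at most $\theta_j/20$ in absolute value. Then $\mathrm{gap}_K(p)\le(\theta_{j-1}+\theta_j/40+\theta_0/2)R|F(p)|$. By (4), $p$ satisfies the claim.
- Otherwise the sign of $F_i(p)$ is known, and $|F_i(p)|\ge\theta_j|F(p)|/40$. By (3), $0\le\theta_{j-1}R|F(p)|+F_i(p)(p_i^\circ-p_i)$. This confines $p_i^\circ$ to a known interval of length $0.6R$.

If the second case occurs for every $i$, we can replace $K$ by a subcube of $Q$ of side $0.8R$ that keeps the invariant. After $O(\ln T)$ replacements, $R\le c\varepsilon R_Q$. Now evaluate any $p\in K$. Unless the routine ends,
$$\mathrm{gap}_Q(p)\le\sqrt d\,R_Q|F(p)-F(p^\circ)|+\sqrt d\,R|F(p)|\le\theta_jR_Q|F(p)|.$$
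This proves the claim.

Finally take $Q=\mathcal P$. For any $p$ with $F(p)\neq0$, the law of demand and the choice $z=p_\lambda+c_0F(p)/|F(p)|$ give $\mathrm{gap}_{\mathcal P}(p)\ge c_0|F(p)|$. The second outcome of the claim is therefore impossible, and the routine ends. $\square$

### EC.2.3 Proof of Lemma 3

If $\delta>\kappa/4$, then $n\le CG\ln T$ and both bounds are trivial. Otherwise let Step 1 take $n_0$ periods. Summing Definition 2 over the levels gives
$$n_0\le CG\delta^{-q},\qquad\sum_{t\le n_0}|D(p_t)-\lambda|\le CG\delta^{1-q},\qquad\sum_{t\le n_0}|D(p_t)-\lambda|^2\le CG\delta^{2-q}\ln T.$$
For large $C_1$, the three bounds are at most $n/2$, $n\delta/(4\sqrt d)$ and $n\delta^2$, respectively.

In Step 2, the posted price satisfies
$$\Big\langle\frac{S_t}{|S_t|},D(p_{t+1})-\lambda\Big\rangle\le-\frac{3\delta}{4\sqrt d}.$$
We also have
$$|S_{t+1}|\le|S_t|+\Big\langle\frac{S_t}{|S_t|},\xi_{t+1}-\lambda\Big\rangle+\frac d{2|S_t|}.$$
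So while $|S_t|\ge2d^{3/2}/\delta$, the norm falls by at least $\delta/(2\sqrt d)$ per period, apart from noise. On $\mathcal E$, the noise totals at most $C\sqrt{n\ln T}$ over any interval.

If $|S_t|$ is below this threshold at some time $t\ge n_0$, start from the last such time. This gives $|S_n|\le C/\delta+C\sqrt{n\ln T}$, and $1/\delta\le\sqrt n$. Otherwise the total drift is at least $n\delta/(4\sqrt d)$, while $|S_{n_0}|\le n\delta/(4\sqrt d)+C\sqrt{n\ln T}$. In both cases $|S_n|\le C\sqrt{n\ln T}$.

Prices in Step 2 have $|D(p_t)-\lambda|\le2\delta$. Hence $\sum_{t\le n}|D(p_t)-\lambda|^2\le5n\delta^2$, and Jensen's inequality gives $\sum_{t\le n}|D(p_t)-\lambda|^\beta\le Cn\delta^\beta$. By concavity, Assumption 4 and (1),
$$\Big|\sum_{t\le n}r(D(p_t))-nr(\lambda)\Big|\le C\Big|\sum_{t\le n}(D(p_t)-\lambda)\Big|+Cn\delta^\beta\le C\sqrt{n\ln T}+Cn\delta^\beta .$$
On $\mathcal E$, $ny$ is within $C\sqrt{n\ln T}$ of $\sum_tr(D(p_t))$. Since $\beta/q\le1$, the bound on $y$ follows. $\square$

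### EC.2.4 Proof of Theorems 2 and 3

The complement of $\mathcal E$ contributes $O(1)$ to the regret, so we work on $\mathcal E$. The support functions of $\Lambda$ and $\hat\Lambda$ differ by at most $\kappa/4$ on unit vectors. Hence $\lambda^*\in\mathcal Z\subset\Lambda_{\kappa/2}$, and $\max_{\mathcal Z}r=r^*$.

Let $(\lambda_j,n_j)$ be the $O(\ln^3T)$ calls of TRACK. Each has $A\lambda_j\le\gamma$. By Lemma 3 and Cauchy–Schwarz, total consumption is at most
$$(T-T_0)\gamma+C\Big(\ln T+\sum_j\sqrt{n_jG\ln T}\Big)\mathbf 1\le T\gamma,$$
provided the constant in $T_0$ is large. So every demand is served.

By Theorem 1 and Lemma 3, the revenue shortfall is at most
$$CT_0+\sum_jn_j(r^*-r(\lambda_j))+CG\ln T\sum_jn_j^{1-\rho}\le CG\,T^{1-\rho}\ln^3T.$$
Lemma 1 now gives Theorem 2. Lemma 2 with $\beta=1$ gives Theorem 3. $\square$

## EC.3 Proofs of results in Section 5

### EC.3.1 Proof of Lemma 4

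In both cases below, a few exceptional values of $X$ are called *bad* and are assigned an arbitrary fixed path. All other paths stay within $Cn\ln n$ cubes of the origin, so they lie in $\mathcal H$.

**The case $m\ge3$.** Consider an array of blocks indexed by $\{0,\dots,n-1\}^m$. Call a block a *terminal* if its coordinates sum to $0$ modulo $n$. There are $N=n^{m-1}$ terminals. The *wire* from terminal $z$ to terminal $z'$ moves through the array by correcting coordinates $1,\dots,m$ in order.

Let $X$ be a uniformly random ordering of the terminals that starts at $0$. Its wires join consecutive terminals.

*Congestion.* The $i$-th leg of a wire visits block $b$ only if $z_{>i}=b_{>i}$ and $z'_{<i}=b_{<i}$. This leaves $n^{i-1}n^{m-i}=N$ pairs $(z,z')$. So at most $mN$ possible wires visit $b$.

Any $\ell$ given wires all occur with probability at most $(N-1-\ell)!/(N-1)!$. Take $\ell=\lceil\ln n\rceil$, and call $X$ bad if some block is visited by at least $\ell$ wires. This has probability at most $n^m(2m)^\ell/\ell!=o(1)$.

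*Embedding.* Suppose $X$ is not bad. Divide each block into $(2m\ell)^m$ cubes. Add an entrance wire that enters block $0$ through its outer face perpendicular to $\mathbf e_1$.

Label each crossing of a block face by three items: the axis perpendicular to the face, the parity of the face's position along that axis, and the rank of the wire among those crossing that face, in a fixed order. Encode the label as an integer in $\{1,\dots,2m\ell\}$. All crossings on the boundary of one block then have different labels.

The *port* of a crossing is the cube next to the face whose other $m-1$ local coordinates all equal the label. The ports on the two sides of a face are adjacent.

Inside a block, the route consists of strands. Each strand joins an entry port with some label $j$ to an exit port with some label $j'$, except that the final strand ends at its entry port. To realize a strand, move straight from the entry port to $(j,\dots,j)$. Change the coordinates to $j'$ one at a time, move straight to the exit port, and erase loops.

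Every cube on this strand has at least $m-1$ coordinates in $\{j,j'\}$. Since $2(m-1)>m$, different strands are disjoint. Prepend one cube before the entrance port, and translate so that this cube is $Q_0$. The result is a path $\omega_X$. Its tiles in a block depend only on the set of wires that visit the block.

*The pair.* Cut the ordering $X$ at two uniformly random distinct gaps, and swap the last two pieces to obtain $Y$. This operation is an involution on orderings with two marked gaps, so $(X,Y)$ is exchangeable. The last terminals always differ.

Let $\mathcal B(X,Y)$ consist of all cubes in blocks visited by a wire that belongs to $X$ but not to $Y$. Take it to be empty if $X$ is bad. Property 1 follows. Each wire of $X$ is cut with probability $2/(N-1)$, so Property 2 holds with the bound $2\ell/(N-1)$.

**The case $m=2$.** Let $X=(Z_1,\dots,Z_n)$ have independent standard Cauchy entries, and put $H_i=Z_1+\dots+Z_i$. Place $Q_0$ in column $0$ and row $0$. In column $i\ge1$, the path runs vertically from row $\lfloor H_{i-1}\rfloor$ to row $\lfloor H_i\rfloor$. It then steps to the right if $i<n$.

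Call $X$ bad if $\max_i|H_i|>100n$. By Lévy's inequality, this has probability at most $2\Pr(|H_n|>100n)<0.02$.

Choose $J$ uniformly from $\{1,\dots,n\}$, and resample $Z_J,\dots,Z_n$ to obtain $Y$. We mark its variables with primes. Let $\mathcal B(X,Y)$ be the cubes of $\omega_Y$ in the resampled columns, or the empty set if $Y$ is bad.

Given $X$ and $J$, the variable $H_i'$ has density at most $1/(i-J+1)$ for $i\ge J$. So the last rows coincide with probability $O(\ln n/n)$. Tiles agree before column $J$, and Property 1 follows.

The cube in column $i$ and row $y$ belongs to $\mathcal B(X,Y)$ only if
$$J\le i,\qquad |Z_i'|\le200n,\qquad|H'_{i-1}-y|\le|Z_i'|+1.$$
Given $X$ and $J<i$, this has probability at most
$$\frac{2\,\mathbb E\big[(|Z_i'|+1)\,\mathbb 1\{|Z_i'|\le200n\}\big]}{i-J}\le\frac{C\ln n}{i-J}.$$
The event $J=i$ has probability $1/n$. Averaging over $J$ gives Property 2. $\square$

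### EC.3.2 Proof of Lemma 5

We compose three maps.

**The collapse.** Fix a smooth nondecreasing function $a:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\langle u\rangle=(h^2+|u|^2)^{1/2}$ and $\chi_1(u)=a(4|u|-1)$. Define
$$F(u)=\chi_1(u)+(1-\chi_1(u))\,a\!\Big(\frac{-u_1}{\langle u\rangle}\Big)\langle u\rangle^{1-1/k},\qquad\Phi(u)=F(u)^ku.$$

The function $F$ takes values in $[0,1]$ and is nondecreasing along rays from the origin. It vanishes on $\mathcal H$ and equals $1$ for $|u|\ge1/2$. Hence $\Phi_t=(1-t)\,\mathrm{id}+t\Phi$ is a diffeomorphism for $t\in[0,1)$. On $|u|\le1/4$ we have $\Phi(u)=\delta\,\bar\Phi(u/h)$, for a smooth map $\bar\Phi$ that does not depend on $h$.

For $|u|\le1/2$ and $0\le j\le k$, we have $|\partial^jF|\le C\langle u\rangle^{1-1/k-j}$. The product rule gives, for $1\le j\le k$,
$$|\partial^j\Phi|\le CF^{k-j}\langle u\rangle^{1-j/k}=C\big(F^k\langle u\rangle\big)^{1-j/k}\le C(\delta+|\Phi|)^{1-j/k}.\tag{5}$$
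The last step uses $F^k\langle u\rangle\le C\delta$ when $|u|\le h$, and $\langle u\rangle\le2|u|$ otherwise.

**The slide.** In defining this map and the next, we measure lengths in units of $h$.

For each direction $\pm\mathbf e_i$, fix a positively oriented normal frame. For each nonempty tile, fix a smooth simple arc inside the cube from the center of the entry face to the center of the exit face. Take it perpendicular to the faces, straight and of unit speed near its ends. Give it a smooth normal frame that equals the fixed frames near the ends, which is possible because $SO(m-1)$ is connected. Straight tiles and last tiles use a straight arc across the cube with a constant frame.

For a small constant $\varrho$, these pieces join to a smooth embedding
$$\Theta:(-\infty,L+1]\times\{y\in\mathbb R^{m-1}:|y|\le2\varrho\}\to\mathbb R^m.$$
It satisfies $\Theta(\tau,y)=(\tau,y)$ for $\tau\le1$. The piece with $\tau\in[i,i+1]$ lies in $Q_i$ and, up to translation, depends only on the tile of $Q_i$.

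Choose a smooth nondecreasing function $\zeta$ on $(-\infty,L+1]$ with these properties:

- $\zeta(\tau)=\tau$ for $\tau\le-1$ and for $\tau$ near $L+1$;
- $\zeta=0$ on $[0,L]$, and $\zeta(L+\frac12)=1$;
- the shapes of $\zeta$ on $[-1,0]$ and on $[L,L+\frac12]$ do not depend on the path.

Let $\chi_2(y)\in[0,1]$ be a smooth cutoff, equal to $1$ for $|y|\le\varrho$ and to $0$ near $|y|=2\varrho$. Define
$$\Psi_t(\Theta(\tau,y))=\Theta\big(\tau+t\chi_2(y)(\zeta(\tau)-\tau),\ y\big),$$
and let $\Psi_t$ be the identity off the tube. This map is smooth for $t\in[0,1]$ and is a diffeomorphism for $t<1$. It maps each of $\{u_1\le0\}$ and $\mathcal H$ into itself.

**The shear.** Fix a smooth function $b\ge0$ supported in $\{|\tau|<1/2,\ |y|<\varrho\}$, with $b(0,0)>0$ and $|\partial_\tau b|\le1/2$. For $t\in[0,1]$, the map $\Xi_t(u)=u-t\,b(u)\mathbf e_1$ is a diffeomorphism.

**The composition.** Fix smooth cutoffs $t_1,t_2,t_3:\mathbb R\to[0,1]$ supported in $(-1,1)$. Require that $t_1=1$ near the support of $t_2$, that $t_2=1$ near the support of $t_3$, and that $t_3=1$ near $[-1/4,1/4]$. Set
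$$W^\eta_\omega(\sigma,\cdot)=\Phi_{(1-\eta)t_1(\sigma)}\circ\Xi_{t_3(\sigma)}\circ\Psi_{(1-\eta)t_2(\sigma)}.$$
Property 1 is immediate. From now on, $\eta=0$.

*Properties 2 and 3.* Off the support of $t_2$, the map is $\Phi_{t_1}$. It does not depend on the path, and its derivatives are bounded by (5).

Now let $t_1=1$. On $\{u_1\le0\}$ the map does not depend on the path. There it equals $\Phi$ outside a ball of radius $2h$. Inside that ball it is $\delta$ times a fixed smooth function of $(\sigma,u/h)$. On $\{u_1\ge0\}\setminus\mathcal H$ it equals $\Phi$.

It remains to examine $\mathcal H$. Since $\Phi$ vanishes there, a point of $\mathcal H$ has a nonzero image only if the shear moves it. This requires $t_3>0$, and hence $t_2=1$. Therefore
$$W^0_\omega(\sigma,\Theta(\tau,y))=\Phi\big(\Xi_{t_3(\sigma)}(\zeta(\tau),y)\big)\qquad\text{for }0\le\tau\le L+\tfrac12,\ |y|\le\varrho,$$
and $W_\omega^0=0$ elsewhere on $\mathcal H$.

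Recall that $\zeta=0$ on $[0,L]$ and that $\zeta$ has a fixed shape on $[L,L+\frac12]$. So on each cube of the path,
$$W^0_\omega(\sigma,u)=\delta\,V\big(\sigma,(u-\text{center})/h\big),$$
where $V$ belongs to a finite list of smooth functions and is determined by the tile. Derivatives of order $j$ are then at most $C\delta h^{-j}=C\delta^{1-j/k}$. Together with (5), this proves Properties 2 and 3.

*Property 4.* Here all three cutoffs equal $1$. In units of $h$, consider the open dome
$$\Omega=\{(\tau,y):-b(0,y)<\tau<0\}.$$
The map $\Xi_1\circ\Psi_1$ sends no point outside the interior of $Q_L$ into $\Omega$. Indeed, points with $u_1\le0$ land in $\{\tau\le-b(0,y)\}$, because $\tau-b(\tau,y)$ increases in $\tau$. Points $\Theta(\tau,y)$ with $0\le\tau\le L$ and $|y|\le\varrho$ land at $(-b(0,y),y)$. All other such points stay in $\{u_1\ge0\}$.

Let $v^*=-\frac12b(0,0)\mathbf e_1\in\Omega$ and $w^*=\Phi(v^*)$. Then $|w^*|$ is a fixed positive multiple of $\delta$. Because $F$ is nondecreasing along rays, $|\Phi(v^*/2)|\le\frac12|w^*|$ and $|\Phi(3v^*/2)|\ge\frac32|w^*|$.

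By continuity, there is a thin cone around $-\mathbf e_1$, independent of $h$, with the following properties. Its part between radii $\frac12|v^*|$ and $\frac32|v^*|$ lies in $\Omega$. At the inner radius $|\Phi|\le\frac34|w^*|$, and at the outer radius $|\Phi|\ge\frac54|w^*|$.

Now take $v\notin\Omega$. If $v$ is in the cone, monotonicity along rays gives $\big||\Phi(v)|-|w^*|\big|\ge\frac14|w^*|$. If not, $\Phi(v)$ lies on a ray whose angle with $w^*$ is bounded below. In both cases $|\Phi(v)-w^*|\ge c\delta$. $\square$

### EC.3.3 Proof of Lemma 6

Write points of $\mathbb R^d$ as $(s,z)\in\mathbb R\times\mathbb R^m$, in orthonormal coordinates whose first axis is along $\mathbf 1$. The center of the unit cube is $\lambda^*=(s^*,0)$ with $s^*=\sqrt d/2$.

For a small constant $R\le1/4$, let
$$K=\{|s-s^*|\le1/4,\ |z|\le R\}.$$
In the original coordinates, $K\subset[0.1,0.9]^d$. Define
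$$w(s,z)=R\Big[W_\omega^\eta\big(4(s-s^*),\ z/R+w^*\big)-w^*\Big].$$
The map $(s,z)\mapsto(s,w(s,z))$ is the identity outside $K$ and maps $K$ into itself. For $\eta>0$ it is a diffeomorphism.

*The revenue function.* Let $\chi\in[0,1]$ be a smooth cutoff, equal to $1$ near $\lambda^*$ and supported in $K\cap\{|s-s^*|\le1/16\}$. Put $\varphi(w)=(\delta^2+|w|^2)^{\beta/2}$. For $\lambda=(s,w)$ and a small constant $\alpha>0$, set
$$r(\lambda)=\langle\mathbf 1,\lambda\rangle-|\lambda|^2-\alpha\chi(\lambda)\varphi(w).$$

The function $\varphi$ is convex, and $\varphi$ and $\nabla\varphi$ are bounded on $K$ uniformly in $\delta$. Hence $\nabla^2(\chi\varphi)\succeq-CI$, and $\nabla^2r\preceq-I$ for small $\alpha$. The gradient of $r$ vanishes at $\lambda^*$. It is $(\beta-1)$-Hölder uniformly in $\delta$, or bounded if $\beta=1$. So Assumption 4 holds.

*The demand curve.* With $w=w(s,z)$, define
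$$E(s,z)=\frac{\langle w-z,w\rangle+\alpha\chi(s,w)\varphi(w)}{s}$$
on $K$, and $E=0$ elsewhere. This function is smooth. Put $H(s,z)=(s+E(s,z),z)$.

At $\eta=0$, the quantities $|z|$, $|w|$ and $|\partial_sw|$ are $O(R)$ on $K$. Choosing $R$ small and then $\alpha$ small gives $|\partial_sE|\le1/4$. So for small $\eta$, $H$ is a diffeomorphism that equals the identity outside $K$. Define
$$D^\eta_\omega(p)=(s,w(s,z)),\qquad\text{where }(s,z)=H^{-1}(\mathbf 1-p).$$
Put $D_\omega=D_\omega^0$ and $u(p)=z/R+w^*$. Since $H$ preserves $z$, the map $u$ is affine and does not depend on $\omega$.

*Property 1.* For small $\eta>0$, $D^\eta_\omega$ is a diffeomorphism of the cube. For $\lambda=D_\omega^\eta(p)$, including at $\eta=0$,
$$\langle p,\lambda\rangle=\langle\mathbf 1,\lambda\rangle-(s+E)s-\langle z,w\rangle=r(\lambda).$$
This verifies Assumptions 2 and 3.

For Assumption 1, first let $\eta=0$. The derivatives of $w$ up to order $k$ are bounded by Lemma 5. Also $\delta+|w|$ is comparable to $\delta+|W^0_\omega|$, and $|\nabla^i\varphi(w)|\le C(\delta+|w|)^{\beta-i}$. For $|s-s^*|\le1/16$ and $1\le j\le k$, the chain rule and Property 2 of Lemma 5 give
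$$|\partial^j(\varphi\circ w)|\le C\sum_{i=1}^j(\delta+|w|)^{\beta-i}(\delta+|w|)^{i-j/k}\le C,$$
since $\beta\ge1\ge j/k$.

Thus $E$, $H^{-1}$ and $D_\omega$ have $C^k$ norms bounded independently of $h$ and $\omega$. For fixed $h$ and $\omega$, smoothness in $\eta$ gives $D^\eta_\omega\to D_\omega$ in $C^k$. So Assumption 1 holds for small $\eta>0$, with a uniform constant $M_0$.

*Property 2.* By Property 3 of Lemma 5, changing the path changes $w$ and $E$ by at most $C\delta$. Since $|\partial_sE|\le1/4$, it changes $H^{-1}$ and $D_\omega$ by at most $C\delta$. Nothing changes unless $u(p)$ lies in a cube where the tiles differ. Where the curves differ, their values lie in $K\subset[0.1,0.9]^d$, so the divergence is at most $C\delta^2$.

*Property 3.* Let $\lambda=D_\omega(p)=(s,w)$. If $\chi(\lambda)<1$, then $|\lambda-\lambda^*|\ge c$, and strong concavity gives a constant gap. If $\chi(\lambda)=1$, Property 4 of Lemma 5 gives $|w|\ge c\delta$. Then
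$$r^*-r(\lambda)=|\lambda-\lambda^*|^2+\alpha(\varphi(w)-\delta^\beta)\ge c\delta^\beta.$$
For $\beta=2$ the first term suffices. In that case we may take $\alpha=0$, which gives $r(\lambda)=\sum_i\lambda_i(1-\lambda_i)$. $\square$

### EC.3.4 Proof of Theorem 4

**The second bound, for $d\ge3$.** Fix a policy. For fixed $T$, its expected revenue is continuous in $D$ under the uniform norm. By Property 1 of Lemma 6, it suffices to find a path $\omega$ for which the regret under $D_\omega$ is at least $cT\delta^\beta$.

Draw $(X,Y)$ as in Lemma 4. Let $\mathbb P_X$ be the law of the history under $D_{\omega_X}$. A period *visits* a set of cubes if $u(p_t)$ lies in one of them. Let $N_1$ and $N_2$ count the visits to $\mathcal B(X,Y)$ and to $\mathcal B(Y,X)$. Put $n_0=\lfloor c_0\delta^{-2}\rfloor$ for a small constant $c_0$.

Fix a pair for which the event in Property 1 of Lemma 4 holds. Let $\tau$ be the first period at which either count reaches $n_0$. Up to time $\min\{\tau,T\}$, at most $2n_0$ observations have different laws under the two curves. By Lemma 6, the chain rule and Pinsker's inequality, the stopped histories are within total variation $0.01$ when $c_0$ is small.

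The event that the second count reaches $n_0$ at time $\tau$ is determined by the stopped history. Hence
$$\mathbb P_X(\tau\le T)\le\mathbb P_X(N_1\ge n_0)+\mathbb P_Y(N_2\ge n_0)+0.01.$$
Coupling the stopped histories gives
$$\mathrm{TV}(\mathbb P_X,\mathbb P_Y)\le0.02+\mathbb P_X(N_1\ge n_0)+\mathbb P_Y(N_2\ge n_0).\tag{6}$$

Given $X$, a history drawn from $\mathbb P_X$ is independent of $Y$. Property 2 of Lemma 4 and Markov's inequality therefore give $\mathbb E\,\mathbb P_X(N_1\ge n_0)\le T\theta/n_0$. By exchangeability, the last term of (6) obeys the same bound. Since $k\ge1$,
$$\frac{T\theta}{n_0}\le CT\,\frac{\ln^2n}{n^{d-2}}\,(n\ln n)^{-2k}\le CT\,n^{-(2k+d-2)}.$$
Take $n=\lceil CT^{1/(2k+d-2)}\rceil$, with the constant large enough that this is at most $0.1$.

For the fixed pair, consider the event that more than $T/2$ periods visit the interior of the last cube of $\omega_X$. By Property 3 of Lemma 6, the policy loses $cT\delta^\beta$ under $\omega_Y$ on this event, and under $\omega_X$ off it. The two regrets thus sum to at least
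$$cT\delta^\beta\big(1-\mathrm{TV}(\mathbb P_X,\mathbb P_Y)\big).$$
Averaging over pairs and using (6) gives at least $cT\delta^\beta(0.9-0.22)$. Finally,
$$\delta=h^k\ge c\,T^{-k/(2k+d-2)}(\ln T)^{-k},$$
which proves the second bound. All these instances share $r$, $\Lambda$ and $\lambda^*$.

**The $\sqrt T$ bound.** For $d=2$ this also implies the second bound. Let $D_i(p)=1-p_i$ for $i\ge2$, and let
$$D_1(p)=(1-p_1)\big(1+\vartheta p_1(p_1-\tfrac12)\big),\qquad\vartheta\in\{0,T^{-1/4}\}.$$
For large $T$, both curves are monotone diffeomorphisms of the cube. They have strongly concave revenue and satisfy Assumptions 1–4. The optimal first price is $\frac12+\frac\vartheta{16}+O(\vartheta^2)$.

Let $\mathcal R_0$ be the regret under $\vartheta=0$, so that $\mathcal R_0\ge\mathbb E\sum_t(p_{t,1}-\frac12)^2$. The divergence between the two laws of the history is at most $CT^{-1/2}\mathcal R_0$.

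Suppose $\mathcal R_0\le c\sqrt T$ with $c$ small. By Markov's inequality, with probability at least $3/4$, at least half of the periods post a price with $|p_{t,1}-\frac12|\le T^{-1/4}/40$. By Pinsker's inequality, the same event has probability at least $1/2$ under $\vartheta=T^{-1/4}$. Under that curve, each such period loses at least $cT^{-1/2}$. So one of the two regrets is at least $c\sqrt T$. $\square$
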